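# Sharp Finite-Sample Subspace Leakage for Uniform Linear Arrays Without Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaghaghi and Vorobyov derived first-order approximations for the subspace leakage of the sample covariance matrix and of their two-step root-MUSIC method. In this paper, finite-sample bounds are proved for the least worst-case leakage that any method can achieve. We consider $K$ Gaussian sources, a half-wavelength uniform linear array of $M>K$ sensors, $N$ snapshots, and white Gaussian noise. Let the nonzero eigenvalues of the noiseless covariance matrix be at least $\mu$ times the noise power, and let $\eta=N\mu^2/(1+\mu)$. If $N\gg K+\ln\ln 3M$ and $\eta\gg K^7\ln M$, the minimax expected leakage is $(1+o(1))/(2\eta)$. It is attained by a classical, nonconvex least squares criterion. No angular separation and no bound on the eigenvalue spread are assumed. A logarithmic lower bound on $\eta$ is shown to be necessary for small leakage. We also show that, for $M=K+2$ and suitable correlated sources, the first-order leakage of two-step root-MUSIC with any fixed positive scaling factor exceeds this optimum by a factor exponential in $\sqrt K$.

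## I. Introduction

Subspace methods for direction-of-arrival (DOA) estimation start from an estimate of the signal subspace. Its quality can be measured by the subspace leakage, which is the fraction of its energy lying in the true noise subspace.

In [1], the expected leakage is computed before and after a correction of the sample covariance matrix based on preliminary root-MUSIC estimates. With equal signal eigenvalues, the first-step value is $(M-K)/\eta$. Both formulas are first-order approximations without remainder bounds, and the benefit of the correction is demonstrated numerically. Iterated corrections are studied in [2], where the analysis concerns the error of the covariance matrix.

Finite-sample bounds for the unstructured sample subspace were obtained later [3] and applied to MUSIC and ESPRIT [4]. These subspace bounds grow linearly with $M$ at fixed $\eta$, which is unavoidable for an arbitrary subspace. Recent stability results [5], [6] concern frequency errors under separation or clustering assumptions. In [7], a single exponential sum is denoised without separation, at a rate that is optimal up to logarithmic factors.

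The closest general result is that of Cai, Li, and Ma [8], who study principal subspaces constrained to a given set. Their bounds are expressed through metric entropy, hold up to unspecified constants, and assume comparable signal eigenvalues.

In this paper, we determine the minimax leakage for the uniform linear array, including its leading constant. The upper bound holds at finite sample size and is uniform in the DOAs. Its leading term contains neither $M$ nor $\ln M$. The main new tool is an inequality for polynomial multipliers (Lemma 2). It shows that the set of array subspaces is nearly flat within distance $c/K^2$ of each of its points, for every $M$ and even where sources coalesce. For a single complex exponential, a related geometric estimate appears in [9].

Section II gives the model, and Section III describes the estimator. The leakage bounds are stated in Section IV and compared with [1] in Section V. Section VI concludes the paper. The proofs are in Appendices A–E.

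## II. System Model and Background

Let $1\le K<M$ and $L=M-K$. The snapshots are
$$x(t)=As(t)+n(t),\qquad t=1,\dots,N,$$
where $A=[a(\omega_1),\dots,a(\omega_K)]$ and $a(\omega)=[1,e^{-j\omega},\dots,e^{-j(M-1)\omega}]^T$. With half-wavelength spacing, $\omega$ ranges over the whole circle. The noise vectors are independent $\mathcal N_C(0,\sigma^2I)$ and independent of the sources. The number $K$ is known.

We write $(\cdot)^*$ for the adjoint, $(\cdot)^\dagger$ for the pseudo-inverse, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $C,c,C_0$ denote positive universal constants, and $C,c$ may change from line to line. The true and sample covariance matrices are
$$R=V+\sigma^2I,\qquad V=ASA^*,\qquad \widehat R=\frac1N\sum_{t=1}^Nx(t)x(t)^*,$$
where $S$ is the source covariance matrix. Let $P$ be the projection onto the signal subspace, and $P^\perp=I-P$.

Identify $\mathbb C^n$ with the space $\mathcal P_n$ of polynomials of degree less than $n$. The Euclidean norm becomes the normalized $L^2$ norm on the unit circle, and $a(\omega)^*p=p(e^{j\omega})$. Hence the noise subspace is $b\mathcal P_L$, where $b$ has the zeros $e^{j\omega_k}$.

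After multiplication by a scalar, $b$ belongs to
$$\mathcal B=\{b\in\mathcal P_{K+1}:\ b_{K-n}=\overline{b_n}\ \text{for all }n\}.$$
This real vector space has dimension $K+1$. Its elements are those for which $e^{-jK\omega/2}b(e^{j\omega})$ is real. For nonzero $b\in\mathcal B$, let $P_b$ be the rank-$K$ projection onto $(b\mathcal P_L)^\perp$. It depends smoothly on $b$. Define the compact set
$$\mathcal V=\{P_b:\ b\in\mathcal B\setminus\{0\}\},$$
and let $\mathcal V_0$ be the subset for which $b$ has $K$ zeros on the unit circle. Repeated zeros are allowed and represent coalescing sources.

For $\mu>0$, let $\mathcal C(\mu)$ be the class of models with independent $\mathcal N_C(0,V+\sigma^2I)$ snapshots such that
$$\sigma^2>0,\qquad P\in\mathcal V_0,\qquad V=PVP\succeq\mu\sigma^2P.$$
Every Gaussian model with distinct frequencies and $S\succ0$ belongs to such a class. We set
$$\eta=\frac{N\mu^2}{1+\mu}.$$

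## III. Estimation Method

The method of [1] forms the projection $\widehat P_A$ onto the steering vectors found by root-MUSIC. It then uses the principal subspace of
$$\widehat R-\gamma\big(\widehat P_A\widehat R\widehat P_A^\perp+\widehat P_A^\perp\widehat R\widehat P_A\big),\qquad 0\le\gamma\le1.$$
For $\gamma=1$, this matrix is block diagonal, and its principal subspace is the range of $\widehat P_A$ whenever that block dominates. The choice of the structured projection is therefore decisive. We select it directly:
$$\widetilde P\in\arg\max_{Q\in\mathcal V}\operatorname{Tr}\{Q\widehat R\}.\tag{1}$$
Any measurable maximizer may be used. Neither $\mu$ nor $\sigma^2$ is needed.

The criterion (1) is the deterministic maximum likelihood criterion in the conjugate-symmetric polynomial parametrization of [10], [11]. Our contribution is its analysis. We call $P_b$ *stationary* if $b$ is a critical point of $b\mapsto\operatorname{Tr}\{P_b\widehat R\}$ on $\mathcal B\setminus\{0\}$. Every maximizer is stationary, which is the reason for using $\mathcal V$ rather than $\mathcal V_0$.

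## IV. Subspace Leakage

### A. Definition

As in [1], the leakage of a rank-$K$ orthogonal projection $Q$ is
$$\rho(Q)=1-\frac1K\operatorname{Tr}\{QP\}=\frac{\|Q^\perp P\|_F^2}{K}=\frac{\|Q-P\|_F^2}{2K}.$$
The minimax leakage is
$$\rho_\star=\inf_{\widehat P}\ \sup_{\mathcal C(\mu)}E\{\rho(\widehat P)\},$$
where the infimum is over all estimators whose values are rank-$K$ orthogonal projections.

### B. Upper bounds

**Theorem 1.** *Suppose that $N\ge C_0(K+\ln\ln3M)$ and $\eta\ge C_0K^6\ln M$. For every model in $\mathcal C(\mu)$,*
$$E\{\rho(\widetilde P)\}\le\frac1{2\eta}\left(1+C\sqrt{\frac KN}+CK^3\sqrt{\frac{\ln M}{\eta}}\right).\tag{2}$$

This follows from a result for arbitrary source waveforms, which allows as few as $K$ snapshots.

**Theorem 2.** *Let $N\ge K$ and $P\in\mathcal V_0$. Suppose that the data matrix is $\sigma(B+W)$, where $W$ has independent $\mathcal N_C(0,1)$ entries and $B=PB$ is deterministic, with $BB^*\succeq sP$ for some $s>0$. Put $\eta_s=s^2/(s+N)$. Then*
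$$E\{\rho(\widetilde P)\}\le\frac{CK\ln M}{\eta_s}.\tag{3}$$
*If $\eta_s\ge C_0K^6\ln M$, then*
$$E\{\rho(\widetilde P)\}\le\frac1{2\eta_s}\left(1+CK^3\sqrt{\frac{\ln M}{\eta_s}}\right).\tag{4}$$
*The bound (4) also holds for any estimator that, for each data set, returns either a maximizer or a stationary point within operator distance $c/K^2$ of $P$.*

The coarse bound (3) is an entropy bound of the familiar type [8]. The improvement lies in (2) and (4). Both theorems are proved in Appendix C.

### C. Lower bounds

**Theorem 3.** *For all $K<M$, $N\ge1$, and $\mu>0$,*
$$\rho_\star\ge\frac1{2\eta}\left(1-C\Big(\frac{K^7}{\eta}\Big)^{1/3}\right).\tag{5}$$
*If $M\ge2K$, then also*
$$\rho_\star\ge1-\frac{\eta+1}{\ln\lfloor M/K\rfloor}.\tag{6}$$
*Both bounds hold even if the frequencies are distinct, $\sigma^2$ is known, and $V=\mu\sigma^2P$.*

The proof is given in Appendix D. Theorems 1 and 3 yield the following.

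**Corollary.** *Along any sequence with $N/(K+\ln\ln3M)\to\infty$ and $\eta/(K^7\ln M)\to\infty$,*
$$\rho_\star=(1+o(1))\,\frac{1+\mu}{2N\mu^2},$$
*and (1) attains this value.*

For fixed $K$ and $M\to\infty$, (6) shows that $\rho_\star\to1$ when $\eta=o(\ln M)$. Thus the order $\ln M$ in the condition on $\eta$ cannot be reduced.

## V. Comparison with Two-Step Root-MUSIC

Assume distinct frequencies. Let $\Gamma=A^*A$, $G=\Gamma^{-1}$, and $J=A^*V^\dagger RV^\dagger A$. Let $\chi$ be the Gram matrix of the unit vectors in the directions $P^\perp a'(\omega_k)$. In this notation, the first-order formulas of [1, Sec. IV-B] for fixed $\gamma$ are
$$\bar\rho_1=\frac{\sigma^2L}{NK}\operatorname{Tr}\{GJ\},$$
$$\bar\rho_2=(1-\gamma)^2\bar\rho_1+\frac{\gamma(1-\gamma)\sigma^2}{NK}\operatorname{Tr}\{GJ\}+\frac{\gamma^2\sigma^2}{2NK}\sum_{k,i}\chi_{ki}G_{ik}\operatorname{Re}\{J_{ik}\chi_{ki}\}.\tag{7}$$

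**Proposition 1.** *If $V=\mu\sigma^2P$, then $\bar\rho_1=L/\eta$ and*
$$\bar\rho_2=\frac1{2\eta}\Big[1+(2L-1)(1-\gamma)^2+(\kappa-1)\gamma^2\Big],\tag{8}$$
*where*
$$\kappa=\frac1K\sum_{k,i}|\chi_{ki}|^2G_{ki}\Gamma_{ik}\ge1.$$
*For all sufficiently large $K$ and $M=K+2$, there are distinct frequencies for which $\kappa\ge e^{c\sqrt K}$.*

The proof is given in Appendix E. With equal signal eigenvalues, the leading term of (2) is therefore smaller than $\bar\rho_1$ by the factor $2(M-K)$, and it never exceeds $\bar\rho_2$. Equality with $\bar\rho_2$ requires $\gamma=1$ and $\kappa=1$. The latter holds, for example, for orthogonal steering vectors.

For the frequencies in Proposition 1 and $S=\mu\sigma^2G$, the ratio $\bar\rho_2/\bar\rho_1$ is unbounded in $K$ for every fixed $\gamma>0$. The second step can thus increase the first-order leakage.

Theorem 1 also applies outside the range of the expansion in [1]. For example, let $K$ be fixed, $M=N\to\infty$, and $V=\mu\sigma^2P$ with $\mu=N^{-1/4}$. Then $\bar\rho_1\sim\sqrt N$, although leakage cannot exceed one. In contrast, (2) gives the bound $(1+o(1))/(2\sqrt N)$ for every placement of the sources.

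## VI. Conclusion

Under the conditions of the Corollary, the minimax subspace leakage of a uniform linear array has been shown to be asymptotic to $1/(2\eta)$, with finite-sample remainders and without source separation. The optimality is in the worst-case sense and is not claimed for each individual covariance matrix. The powers of $K$ in the conditions are not claimed to be sharp. We have not given a polynomial-time algorithm for (1), although Theorem 2 shows that any stationary point sufficiently near the true subspace is adequate.

## Appendix A: A Multiplier Inequality

Fix $P=P_b\in\mathcal V_0$, and write $\Pi=P^\perp$, $\mathcal N=b\mathcal P_L$, and $\mathcal N^+=b\mathcal P_{L+1}$. Let $U$ denote multiplication by $z$. Inside $\mathcal N^+$, the spaces $\mathcal N$ and $U\mathcal N$ are the hyperplanes $p_M=0$ and $p_0=0$. Let $u,v\in\mathcal N^+$ be their respective unit normals.

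The first lemma is an endpoint estimate of a known type; compare [12] and the one-sided filters in [7]. The product construction goes back to Halász. We include a proof.

**Lemma 1.** *We have $\tau:=1-|v_0|^2=1-|u_M|^2\le CK^2/M$.*

*Proof.* The numbers $|v_0|$ and $|u_M|$ are the maxima of $|p_0|$ and $|p_M|$ over unit vectors in $\mathcal N^+$. They are equal because conjugate reversal of the coefficients preserves $\mathcal N^+$.

Let $n=\lfloor M/K\rfloor+1\ge2$ and
$$f(\omega)=1-\Big|\frac1n\sum_{k=0}^{n-1}e^{jk\omega}\Big|^2.$$
For $|\omega|\le\pi/n$, we have $f\ge cn^2\omega^2$. For $\pi/n\le|\omega|\le\pi$, we have $1-f\le\min\{1/2,\pi^2/(n\omega)^2\}$. Hence $\int_{-\pi}^{\pi}\ln f\ge-C/n$.

The outer Fejér–Riesz factor $q$ of $f$ therefore has degree at most $n-1$ and satisfies $q(1)=0$, $|q|\le1$ on the circle, and $|q(0)|^2\ge e^{-C/n}$. Let $z_k$ be the zeros of $b$, with multiplicity. Then $p(z)=\prod_kq(z/z_k)$ belongs to $\mathcal N^+$, has norm at most one, and satisfies $|p_0|^2\ge1-CK/n$. ∎

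For $\beta\in\mathcal B$, define the $M\times M$ matrix $H_\beta$ by
$$H_\beta(bq)=\beta q\quad(q\in\mathcal P_L),\qquad H_\beta P=0,$$
and put $X_\beta=PH_\beta$. Note that $H_b=\Pi$.

**Lemma 2.** *There is a real linear functional $\nu$ on $\mathcal B$ with $\nu(b)=1$ such that*
$$\|H_\beta-\nu(\beta)\Pi\|\le\Lambda\|X_\beta\|,\qquad \Lambda=CK^2\ge1.$$

*Proof.* The function $h=\beta/b$ is real on the circle. Hence $\langle hp,q\rangle$ is a Hermitian form on $\mathcal N^+$. Let $Z^+$ be its operator, and define $\nu(\beta)=\langle Z^+u,u\rangle$. Subtracting $\nu(\beta)b$ from $\beta$ leaves $X=X_\beta$ unchanged, so we may assume $\nu(\beta)=0$.

Let $Z$ and $Z'$ be the compressions of $Z^+$ to $\mathcal N$ and $U\mathcal N$, extended by zero. Since $\langle hUp,Uq\rangle=\langle hp,q\rangle$, they are unitarily equivalent through $U$. Their traces agree, so $\langle Z^+v,v\rangle=0$ as well. Thus
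$$Z^+=Z+gu^*+ug^*=Z'+g'v^*+vg'^*,\tag{9}$$
where $g=Z^+u\in\mathcal N$ and $g'=Z^+v\in U\mathcal N$.

For $p\in\mathcal N$, we have $hp=Zp+Xp$. Therefore
$$\langle p,g\rangle=\langle Xp,u\rangle,\qquad \langle Up,g'\rangle=\langle UXp,v\rangle.$$
The polynomial $Xp$ has no $z^M$ term, and $UXp$ has no constant term. It follows that
$$\|g\|,\ \|g'\|\le\sqrt\tau\,\|X\|.$$

Let $D=\operatorname{diag}(0,1,\dots,M)$. Then $\|(D-MI)u\|\le M\sqrt\tau$ and $\|Dv\|\le M\sqrt\tau$. Also, $\langle DUp,Up\rangle=\langle Dp,p\rangle+\|p\|^2$ on $\mathcal N$, so
$$\operatorname{Tr}\{DZ'^2\}=\operatorname{Tr}\{DZ^2\}+\|Z\|_F^2.$$
Square both expressions in (9), multiply by $D$, and take traces. This gives
$$\begin{aligned}\|Z\|_F^2={}&2\operatorname{Re}\langle Zg,Du\rangle+\langle Dg,g\rangle+\|g\|^2\langle Du,u\rangle\\&-2\operatorname{Re}\langle Z'g',Dv\rangle-\langle Dg',g'\rangle-\|g'\|^2\langle Dv,v\rangle.\end{aligned}$$
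Since $Zg\perp u$, we may replace $Du$ by $(D-MI)u$ in the first term. The last two terms are nonpositive. Hence
$$\|Z\|_F^2\le4M\tau\|Z\|\|X\|+2M\tau\|X\|^2.$$
Lemma 1 gives $\|Z\|\le CK^2\|X\|$. Since $H_\beta=Z+X$, the claim follows. ∎

Let $\mathcal T=\{X_\beta:\beta\in\mathcal B\}$. If $X_\beta=0$, then $\beta=H_\beta b$ is divisible by $b$, so $\beta\in\mathbb Rb$. Thus $\mathcal T$ has real dimension $K$. Each $X\in\mathcal T$ comes from a unique $\beta$ with $\nu(\beta)=0$. We write $H(X)$ for the corresponding $H_\beta$. This map is real linear, and $\|H(X)\|\le\Lambda\|X\|$.

**Lemma 3.** *Let $Q=P_{b'}\in\mathcal V$ and $\vartheta=\|Q-P\|\le1/(2\Lambda)$. After a real rescaling of $b'$, we have $H_{b'}=\Pi+H(X)$, where $X\in\mathcal T$ and $\|H(X)\|\le2\Lambda\vartheta$.*

*Proof.* Write $H_{b'}=\nu\Pi+H$ as in Lemma 2. The range of $H_{b'}$ is that of $Q^\perp$, so $\|PH_{b'}\|\le\vartheta\|H_{b'}\|$. Thus $\|H\|\le\Lambda\vartheta(|\nu|+\|H\|)$, which gives $\|H\|\le2\Lambda\vartheta|\nu|$. Since $H_{b'}\neq0$, we have $\nu\ne0$. Divide $b'$ by $\nu$. ∎

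## Appendix B: Uniform Bound on the Noise

We use the setting of Theorem 2. Let $\Xi=WW^*-NI$. Choose an $N\times K$ matrix $O$ with orthonormal columns such that $B=BOO^*$.

If $4K<M$, let $\mathcal W$ consist of the projections onto $(q\mathcal P_{M-4K})^\perp$, for nonzero $q\in\mathcal P_{4K+1}$. Otherwise, let $\mathcal W=\{I\}$. Define
$$\xi_1=\sup_{\Psi\in\mathcal W}\|\Psi WO\|,\qquad \xi_2=\sup_{\Psi\in\mathcal W}\|\Psi\Xi\Psi\|,\qquad \xi=\frac{\xi_1}{\sqrt s}+\frac{\xi_2}{s}.$$

**Lemma 4.** *For $t\ge K\ln M$,*
$$\Pr\Big\{\xi>C\big(\sqrt{t/\eta_s}+t/\eta_s\big)\Big\}\le e^{-t}.$$

*Proof.* We first construct a net of $\mathcal W$. Up to a scalar, $q$ is a product of $4K$ factors $l(z)=l_0+l_1z$ with $\|l\|=1$.

If $p=lp_1\in\mathcal P_M$ with $p_1\in\mathcal P_{M-1}$, then $\|p_1\|\le\sqrt2M\|p\|$. Indeed, when $|l_0|\ge|l_1|$, the Taylor coefficients of $1/l$ are bounded by $\sqrt2$, and Young's inequality applies. The other case follows by reversing the coefficients.

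Consequently, replacing one factor $l$ by $l'$ changes the projection by at most $2M\|l-l'\|$ in operator norm. Discretizing each factor to accuracy $1/(8KM^2)$ gives a $1/M$-net of $\mathcal W$ with at most $M^{CK}$ elements.

For a fixed projection $\Psi$ of rank $m\ge K$, the standard Gaussian matrix bounds [13, Secs. 4.4 and 4.6] state that, with probability at least $1-4e^{-t}$,
$$\|\Psi WO\|\le C\sqrt{m+t},\qquad \|\Psi\Xi\Psi\|\le C\big(\sqrt{N(m+t)}+m+t\big).$$
Apply them with $Ct$ in place of $t$ to every element of the net. Apply them also to $\Psi=I$ to control the discretization error. With probability at least $1-e^{-t}$, we obtain $\xi_1\le C\sqrt t$ and $\xi_2\le C(\sqrt{Nt}+t)$. Finally, $\eta_s\le\min\{s,s^2/N\}$. ∎

Suppose that, for some $\Psi\in\mathcal W$, we have $E_1=\Psi E_1OO^*$ and $E_2=\Psi E_2\Psi$, with $\operatorname{rank}E_2\le2K$. Duality of the nuclear and operator norms gives
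$$|\operatorname{Tr}\{E_1^*W\}|\le\sqrt K\,\xi_1\|E_1\|_F,\qquad |\operatorname{Tr}\{E_2\Xi\}|\le\sqrt{2K}\,\xi_2\|E_2\|_F.\tag{10}$$

## Appendix C: Upper Bounds on the Leakage

By scaling, take $\sigma=1$, and let $Y=B+W$. For $Q=P_{b'}\in\mathcal V$, put
$$F=Q^\perp B,\qquad d=\|F\|_F,\qquad \delta=\|Q^\perp P\|_F=\|Q\Pi\|_F,\qquad \vartheta=\|Q-P\|.$$
Then $\vartheta\le\delta\le d/\sqrt s$ and $\rho(Q)=\delta^2/K$. We may assume $d>0$. Let $\Psi\in\mathcal W$ correspond to $q=b^2b'^2$, or let $\Psi=I$ if $4K\ge M$. Its range contains those of $P$ and $Q$.

### 1) Localization of a maximizer

If $Q$ maximizes (1), then
$$0\le\operatorname{Tr}\{(Q-P)YY^*\}=-d^2-2\operatorname{Re}\operatorname{Tr}\{F^*W\}+\operatorname{Tr}\{(Q-P)\Xi\}.$$
By (10), $d^2\le2\sqrt K(d\xi_1+\delta\xi_2)$. Hence
$$\delta\le2\sqrt K\,\xi.\tag{11}$$
If $\eta_s\ge K\ln M$, integrating Lemma 4 gives
$$E\{\xi^2\}\le\frac{CK\ln M}{\eta_s},\tag{12}$$
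and (3) follows. Otherwise, (3) follows from $\rho\le1$.

### 2) The stationarity equation

Let $Q$ be stationary with $\vartheta\le1/(16\Lambda)$, and set $\varepsilon=2\Lambda\vartheta\le1/8$. By Lemma 3, the range of $Q^\perp$ is that of
$$T=\Pi+H,\qquad H=H(X),\qquad\|H\|\le\varepsilon.$$
We have $T^\dagger=\Pi T^\dagger Q^\perp$, $\|T^\dagger\|\le2$, and $Q^\perp=TT^\dagger=T^\dagger+HT^\dagger$. Therefore
$$\|T-Q^\perp\|\le2\varepsilon,\qquad\|T^\dagger-Q^\perp\|\le2\varepsilon,\qquad\|T^\dagger-\Pi\|\le3\varepsilon.\tag{13}$$

Along the line $b+t(b'-b)$ in $\mathcal B$, the noise subspace is the range of $\Pi+tH$. At $t=1$, its projection has derivative $\Delta+\Delta^*$, where
$$\Delta=QHT^\dagger=-Q\Pi T^\dagger.$$
The second equality uses $QT=0$. Since $\operatorname{Tr}\Delta=0$, stationarity gives
$$\operatorname{Re}\big[\operatorname{Tr}\{B^*\Delta B\}+\operatorname{Tr}\{W^*\Delta B\}+\operatorname{Tr}\{B^*\Delta W\}+\operatorname{Tr}\{\Delta\Xi\}\big]=0.\tag{14}$$

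Using $\Pi B=0$ and $X=PT$, we obtain the exact identities
$$X^*B=T^*F,\qquad\Delta^*B=(T^\dagger)^*F,\qquad\Delta B=-Q\Pi T^\dagger F.$$
Their right sides involve $B$ only through $F$. This is why the eigenvalue spread plays no role. By (13),
$$\|X^*B-F\|_F\le2\varepsilon d,\qquad\|\Delta^*B-F\|_F\le2\varepsilon d,\qquad\|\Delta B\|_F\le\varepsilon d.\tag{15}$$
Since $\Delta=\Delta Q^\perp$, it follows that
$$\operatorname{Re}\operatorname{Tr}\{B^*\Delta B\}=\operatorname{Re}\operatorname{Tr}\{(\Delta^*B)^*F\}\ge(1-2\varepsilon)d^2.\tag{16}$$
Moreover,
$$X+Q\Pi=\Pi Q\Pi+PQ^\perp H,\qquad\Delta+Q\Pi=-Q\Pi(T^\dagger-\Pi),$$
and so
$$\|\Delta-X\|_F\le5\varepsilon\delta.\tag{17}$$

To apply (10), we check that $X=\Psi X\Psi$ and $\Delta=\Psi\Delta\Psi$. Only the case $4K<M$ needs an argument. The ranges of $X$ and $\Delta$ lie in those of $P$ and $Q$. For $p\in\mathcal P_{M-2K}$,
$$X(b^2p)=P(bb'p)=0,\qquad \Delta(b'^2p)=-Q(bb'p)=0.$$
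Thus both matrices vanish on $b^2b'^2\mathcal P_{M-4K}$, as required.

### 3) The leading term

Define
$$\ell(X)=\operatorname{Re}\big[\operatorname{Tr}\{B^*XW\}+\operatorname{Tr}\{X\Xi\}\big],\qquad \zeta=\max_{X\in\mathcal T,\ \|X^*B\|_F\le1}|\ell(X)|.$$
Here $\|X^*B\|_F\ge\sqrt s\|X\|_F$. Applying (10) with $q=b^4$ gives $\zeta\le\sqrt{2Ks}\,\xi$.

In the last two terms of (14), write $\Delta=X+(\Delta-X)$. Then (10) and (15)–(17) yield
$$(1-2\varepsilon)d^2\le(1+2\varepsilon)\zeta d+C\varepsilon\sqrt{Ks}\,\xi d.$$
Divide by $d\sqrt s$ and use $\varepsilon\le2\Lambda\delta$ to get
$$\big(1-2\varepsilon-CK^{5/2}\xi\big)\delta\le(1+2\varepsilon)\frac{\zeta}{\sqrt s}.\tag{18}$$

Let $\mathcal G=\{\xi\le cK^{-5/2}\}$, with $c$ sufficiently small. On $\mathcal G$, every maximizer satisfies $\vartheta\le1/(16\Lambda)$ by (11), so (18) applies to it. For every stationary point in this neighborhood, (18) first gives $\delta\le C\sqrt K\xi$, and hence $\varepsilon\le CK^{5/2}\xi$. Substituting this back into (18), we obtain
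$$\rho(Q)\le\big(1+CK^{5/2}\xi\big)\frac{\zeta^2}{Ks}\qquad\text{on }\mathcal G.\tag{19}$$

Choose a deterministic real basis $X_1,\dots,X_K$ of $\mathcal T$ such that the matrices $X_i^*B$ are orthonormal in the real Frobenius inner product. Then $\zeta^2=\sum_i\ell(X_i)^2$.

The variable $\operatorname{Tr}\{B^*X_iW\}$ is circular with variance one. Since $X_i=PX_i\Pi$ and $PW,\Pi W$ are independent, $\operatorname{Tr}\{X_i\Xi\}$ is circular with variance $N\|X_i\|_F^2\le N/s$. The two variables are uncorrelated, because one is odd and the other even in $W$. Taking real parts halves both variances. Therefore
$$\frac{E\{\zeta^2\}}{Ks}\le\frac{1+N/s}{2s}=\frac1{2\eta_s}.\tag{20}$$

Since $\zeta^2$ is a polynomial of degree four in Gaussian variables, hypercontractivity gives $E\{\zeta^4\}\le C(E\{\zeta^2\})^2$. By (12), (20), and the Cauchy–Schwarz inequality, the expectation of the right side of (19) is bounded as in (4).

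It remains to treat $\mathcal G^c$, where we use $\rho\le1$. Since $\eta_s/K^5\ge C_0K\ln M$, Lemma 4 gives
$$\Pr(\mathcal G^c)\le e^{-c\eta_s/K^5}\le C(\eta_s/K^5)^{-9}\le C\eta_s^{-3/2}.$$
This term is absorbed in (4), and Theorem 2 is proved. ∎

### 4) Gaussian sources

Write $B=E_0V_0^{1/2}G_0$. Here $E_0$ is an orthonormal basis of the signal subspace, $V_0\succeq\mu I$, and $G_0$ is a $K\times N$ standard complex Gaussian matrix independent of $W$. Let
$$y=\min\{1,\lambda_{\min}(G_0G_0^*)/N\}.$$
Conditionally on $G_0$, Theorem 2 applies with $s=N\mu y$, and $\eta_s\ge\eta y^2$.

For $N\ge C_0K$, the Gaussian matrix bound in Appendix B gives
$$E\{1-y\}\le C\sqrt{K/N},\qquad\Pr\{y<1/4\}\le Ce^{-cN}.$$
On $\{y\ge1/4\}$, use (4) and $y^{-2}\le1+C(1-y)$, enlarging $C_0$ if necessary. This contribution is bounded as in (2).

Each diagonal entry of $(G_0G_0^*)^{-1}$ is the reciprocal of a $\operatorname{Gamma}(N-K+1,1)$ variable. Bounding the largest eigenvalue by the trace gives $E\{y^{-4}\}\le CK^4$. By (3) and the Cauchy–Schwarz inequality, the event $\{y<1/4\}$ contributes at most
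$$\frac{CK^3e^{-cN}\ln M}{\eta}\le\frac{C}{\eta\sqrt N},$$
where we used $N\ge C_0(K+\ln\ln3M)$. This proves Theorem 1. ∎

## Appendix D: Lower Bounds on the Leakage

Take $\sigma=1$ and covariance matrices of the form $I+\mu Q$.

### 1) Proof of (5)

We may assume that $\eta/K^7$ exceeds a large constant, since otherwise (5) is trivial. Let $b=j(z^K-1)\in\mathcal B$, and choose a real Frobenius-orthonormal basis $X_1,\dots,X_K$ of $\mathcal T$. Set
$$r=(K^{5/2}\eta)^{-1/3},\qquad\epsilon=K^{5/2}r=(K^5/\eta)^{1/3}.$$
For $t\in[-r,r]^K$, let $\beta_t$ be the polynomial corresponding to $H_t=H(\sum_it_iX_i)$. Put $T_t=\Pi+H_t$ and $Q_t=P_{b+\beta_t}$. Lemma 2 gives $\|H_t\|\le C\epsilon$.

We first check that $Q_t$ comes from distinct real frequencies. Let $m$ be the largest even integer with $K(m-1)<M$. Then $m\ge2$ and $M/m\le2K$. The polynomial $p=\sum_{i<m}(-z^K)^i$ belongs to $\mathcal N$, has norm $\sqrt m$, and equals $m$ wherever $z^K=-1$. At these points,
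$$\left|\frac{\beta_t(z)}{b(z)}\right|=\frac{|(H_tp)(z)|}{m}\le\sqrt{M/m}\,\|H_t\|\le C\sqrt K\epsilon<1.$$
Thus the real function $e^{-jK\omega/2}(b+\beta_t)(e^{j\omega})$ alternates in sign at the points $\omega=(2k+1)\pi/K$. It has $K$ distinct zeros modulo $2\pi$, as required.

As in Appendix C, $\partial_iQ_t=-(\Delta_i+\Delta_i^*)$, where $\Delta_i=Q_tH(X_i)T_t^\dagger$. We have $\|PQ_t^\perp\|_F=\|PT_tT_t^\dagger\|_F\le2\|t\|$ and $\|T_t^\dagger-\Pi\|\le C\epsilon$. The identity
$$\Delta_i-X_i=(Q_t-P)H(X_i)T_t^\dagger+X_i(T_t^\dagger-\Pi)$$
therefore gives $\|\Delta_i-X_i\|_F\le C\epsilon$.

With $R_t=I+\mu Q_t$, the Fisher information for $t_i$ is
$$I_i=N\operatorname{Tr}\{(R_t^{-1}\partial_iR_t)^2\}=2\eta\|\Delta_i\|_F^2\le2\eta(1+C\epsilon).$$
Also, $\psi_i(t)=-\operatorname{Re}\operatorname{Tr}\{X_i^*Q_t\}$ satisfies $\partial_i\psi_i\ge1-C\epsilon$.

Give the coordinates independent densities $r^{-1}\cos^2(\pi t_i/(2r))$ on $[-r,r]$. Each has Fisher information $\pi^2/r^2=\pi^2\eta\epsilon$. With the other coordinates fixed, the van Trees inequality [14] states that any estimator $\widehat\psi_i$ satisfies
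$$E\{(\widehat\psi_i-\psi_i)^2\}\ge\frac{(E\{\partial_i\psi_i\})^2}{E\{I_i\}+\pi^2/r^2}\ge\frac{1-C\epsilon}{2\eta}.$$
Take $\widehat\psi_i=-\operatorname{Re}\operatorname{Tr}\{X_i^*\widehat P\}$. The matrices $(X_i+X_i^*)/\sqrt2$ are orthonormal, so Bessel's inequality gives
$$\frac{\|\widehat P-Q_t\|_F^2}{2K}\ge\frac1K\sum_i(\widehat\psi_i-\psi_i)^2.$$
Averaging over the prior proves (5).

### 2) Proof of (6)

This is a Fano-type argument. Let $m=\lfloor M/K\rfloor$. From the orthonormal discrete Fourier basis, form $K$ disjoint groups $\{f_{k1},\dots,f_{km}\}$. Choose one vector uniformly and independently from each group, and let $Q$ project onto their span.

The Kullback–Leibler divergence between the data laws for $Q$ and $Q'$ is $\eta(K-\operatorname{Tr}\{QQ'\})\le\eta K$. Hence the mutual information between $Q$ and the data is at most $\eta K$.

For a fixed $\widehat P$, the numbers $w_{ki}=f_{ki}^*\widehat Pf_{ki}$ lie in $[0,1]$ and have sum at most $K$. Since $m^w\le1+mw$ on $[0,1]$, averaging over an independent copy $Q'$ of $Q$ gives
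$$E_{Q'}\big\{m^{\operatorname{Tr}\{\widehat PQ'\}}\big\}\le\prod_k\Big(1+\sum_iw_{ki}\Big)\le e^K.$$
The variational formula for relative entropy now yields $(\ln m)E\operatorname{Tr}\{\widehat PQ\}\le\eta K+K$. This proves (6). ∎

## Appendix E: First-Order Leakage of Two-Step Root-MUSIC

The expression (7) is unchanged when each $a(\omega)$ is multiplied by $e^{j(M-1)\omega/2}$. The steering vectors and their derivatives are then fixed by conjugate reversal, which commutes with $P$. Thus $\Gamma$, $G$, and $\chi$ become real.

For $V=\mu\sigma^2P$, we have $\sigma^2J/N=\Gamma/\eta$. Substitution in (7) gives
$$2\eta\bar\rho_2=2L(1-\gamma)^2+2\gamma(1-\gamma)+\kappa\gamma^2,$$
which is (8). Let $\circ$ denote the entrywise product. Fiedler's inequality states that $G\circ G^{-1}\succeq I$ for real positive definite $G$, and Schur's product theorem gives $\chi\circ\chi\succeq0$ [15]. Hence
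$$K\kappa=\operatorname{Tr}\{(\chi\circ\chi)(G\circ\Gamma)\}\ge K.$$

Now let $M=K+2$, and return to the original steering vectors. The products $G_{ki}\Gamma_{ik}$ are unaffected and remain real. Take distinct frequencies symmetric about zero and close to it. Then $b=\prod_k(z-z_k)$, with $z_k=e^{j\omega_k}$, has real coefficients and is close to $(z-1)^K$. Define $r\in(0,1)$ by
$$\frac{2r}{1+r^2}=-\frac{\langle zb,b\rangle}{\|b\|^2}.$$
For $b=(z-1)^K$, the right side is $K/(K+1)$, so $1-r\ge(K+1)^{-1/2}$.

Up to a scalar, $P^\perp a'(\omega_k)$ represents the functional $bq\mapsto q(z_k)$ on $b\mathcal P_2$. The reproducing kernel of $\mathcal P_2$ with the norm $\|bq\|$ is proportional to
$$(1+rz)(1+r\bar w)+(z+r)(\bar w+r).$$
With the unimodular numbers $\phi_k=(z_k+r)/(1+rz_k)$, we obtain $|\chi_{ki}|^2=(1+\operatorname{Re}\{\phi_k\bar\phi_i\})/2$. Therefore
$$\kappa=\frac12+\frac1{2K}\|A\Phi A^\dagger\|_F^2,\qquad\Phi=\operatorname{diag}(\phi_k).\tag{21}$$

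Let $(f_0,\dots,f_M)$ be the projection of $((-r)^n)_{n=0}^M$ onto the span of the steering vectors of length $M+1$. The approximation error is
$$e_b=\max_{0\ne q\in\mathcal P_3}\frac{|b(-r)q(-r)|}{\|bq\|}.$$
The matrix $A\Phi A^\dagger$ maps $(f_{n+1}+rf_n)_{n<M}$ to $(f_n+rf_{n+1})_{n<M}$. The first vector has norm at most $2e_b$. The first entry of the second has modulus at least $1-r^2-2e_b$. Thus
$$\|A\Phi A^\dagger\|\ge\frac{1-r^2}{2e_b}-1.\tag{22}$$

For $b=(z-1)^K$, we have $|b(-r)|=(1+r)^K\le2^Ke^{-c\sqrt K}$. On the arc $|\omega-\pi|\le K^{-1/2}$, we have $|b|\ge c2^K$. Lagrange interpolation of the quadratic $q$ at three points of this arc, averaged over translations of the points, gives $\|bq\|\ge c2^KK^{-5/4}\|q\|$. Hence
$$e_b\le CK^{5/4}e^{-c\sqrt K}.$$
Both $r$ and $e_b$ are continuous in $b$. These estimates therefore persist, up to a factor of two, for distinct frequencies sufficiently close to zero. Equations (21) and (22) give $\kappa\ge e^{c\sqrt K}$ for large $K$. ∎
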